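# On Minimizing Norms of the Age-of-Information over Erasure Channels: Factor Two Is Achievable and NP-Hard to Beat

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srivastava, Sinha and Jagannathan showed that the Max-Age policy, which ignores the channel statistics, exactly minimizes the time-averaged maximum Age-of-Information on a downlink with independent erasures. We determine how far this guarantee extends when the maximum is replaced by an arbitrary monotone norm of the age vector. A randomized generalization of Max-Age, which also ignores the channel statistics, is within a factor 2 of the optimal long-term cost for every such norm. This constant is sharp. Approximating the optimal cost within $2-\varepsilon$ is NP-hard, even when the channels are error-free and the cost is the largest average age among given groups of bounded size. Unconditionally, a scheduler that sees the norm through a value-and-subgradient oracle needs exponentially many queries to guarantee $2-\varepsilon$ over horizons of at least $N^2$ slots, where $N$ is the number of users. For groups of size $k$ that satisfy a balance condition, Max-Age is within $2k/(k+1)$ of the optimum, which is best possible in polynomial time under the Unique Games Conjecture and P $\ne$ NP. Finally, the maximum is the only symmetric monotone norm, up to scaling, for which one stationary age-based policy is exactly optimal for all channel statistics and initial ages.

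**Index Terms:** Age-of-Information, Scheduling, Bellman Inequality, Hardness of Approximation.

## I. Introduction

A Base Station (BS) that updates many users (UEs) must combine their ages into one cost. The Age-of-Information (AoI) of a UE is the time since it last received a fresh packet [2], and the usual costs are the average AoI and the maximum AoI. Many tasks lie between the two. A controller may depend on the ten stalest devices, or a plant may consist of overlapping subsystems and be only as fresh as the worst of them. Costs of this kind are *monotone norms* of the age vector. In general they are neither separable nor symmetric.

For the maximum, Srivastava, Sinha and Jagannathan [1] found an unusually clean answer. If UE $i$ receives a scheduled packet with probability $p_i$, the optimal cost is $\sum_i 1/p_i$, and the Bellman equation has a linear solution. The optimal policy, Max-Age (**MA**), serves the oldest UE and never uses $\mathbf p$. We ask how much of this survives for other norms.

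- **Problem (1):** What can be guaranteed for every monotone norm without knowledge of $\mathbf p$?
- **Problem (2):** Can an efficient scheduler guarantee more if it is told $\mathbf p$?

The linear Bellman solution of [1] survives as a Bellman *inequality* for every monotone norm, and it gives a channel-agnostic policy with ratio 2. Our main results are two matching lower bounds, one assuming P $\neq$ NP and one unconditional in an oracle model. Thus, in the worst case over norms, knowledge of the channels does not improve the constant.

*Related Work.* Kadota et al. [3] obtained the factor 2 for weighted sums of ages, with a policy tuned to $\mathbf p$. Talak et al. [4] nearly minimize the weighted sum of per-link peak ages without channel statistics, using virtual queues. Tripathi and Modiano [5] treat separable nonlinear costs. Sun and Kompella [6] prove that serving the oldest flow is optimal for all symmetric nondecreasing costs when the flows have a common error probability. Bhattacharjee and Sinha [7] study the maximum age under adversarial channels. The NP-hardness result of He et al. [8] concerns link scheduling under interference, whereas our model has a single transmitter and the difficulty lies in the cost. We know of no earlier sharp approximation threshold for norms of the age vector.

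Several of our tools come from elsewhere. Proposition 2 is the converse of [3] combined with Jensen's inequality, and the coupling in Section II is in the spirit of [3], [6]. Our policy divides the cost among the UEs by Euler's identity, as in Aumann–Shapley cost sharing [9]. Oracle access to a monotone norm follows Chakrabarty and Swamy [10]. Our reductions start from the hypergraph theorems of Bansal and Khot [11] and Guruswami and Lee [12], and [11] already used such a theorem to prove factor-two hardness for concurrent open shop scheduling. The oracle bound uses the hidden-set method familiar from Svitkina and Fleischer [13].

Section II gives the model. Section III addresses Problem (1) and Section IV addresses Problem (2). Section V treats groups of a fixed size, and Section VI concludes.

## II. System Model

We use the downlink of [1]. In each slot the BS transmits a fresh packet to at most one of $N$ UEs. A transmission to UE $i$ succeeds with probability $p_i\in(0,1]$, independently of everything else, and the BS learns the outcome. The age $h_i(t+1)$ equals $1$ after a delivery to UE $i$ in slot $t$, and equals $h_i(t)+1$ otherwise. Unless stated otherwise, $\mathbf h(1)=\mathbf 1$. Policies are causal and may be randomized. We write $S=\sum_i 1/p_i$.

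*Cost.* A norm $\Phi$ is *monotone* if $\Phi(\mathbf z)\le\Phi(\mathbf z')$ whenever $\mathbf 0\le \mathbf z\le \mathbf z'$. For such a norm, define

$$
J_T(\pi)=\frac1T\sum_{t=1}^T\mathbb E^\pi\Phi(\mathbf h(t)),\qquad J(\pi)=\limsup_{T\to\infty}J_T(\pi).
$$

Let $J_T^*=\inf_\pi J_T(\pi)$ and $\lambda^*=\inf_\pi J(\pi)$. These infima include policies that know $\mathbf p$ and have unlimited computing power.

Every subgradient $\mathbf y$ of $\Phi$ at a strictly positive vector $\mathbf h$ satisfies

$$
\mathbf y\ge \mathbf 0,\qquad \langle \mathbf y,\mathbf h\rangle=\Phi(\mathbf h),\qquad \langle \mathbf y,\mathbf z\rangle\le\Phi(\mathbf z)\quad\text{for all }\mathbf z. \tag{1}
$$

The first property follows from monotonicity, and the other two hold for any norm.

A family $\mathcal G$ of nonempty *groups* that covers the UEs defines the *group norm*

$$
\Phi_{\mathcal G}(\mathbf h)=\max_{G\in\mathcal G}\frac1{|G|}\sum_{i\in G}|h_i| .
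$$

Singleton groups give the objective of [1], and a single group gives the average AoI.

*Identical channels.* If $p_i=p$ for all $i$, all policies can be run on one i.i.d. Bernoulli$(p)$ sequence of good slots. Let $A_r(t)$ be the time elapsed since the $r$th most recent good slot before $t$, with $A_r(t)=t$ if there have been fewer than $r$. At most one UE is updated in a good slot. Hence, under any policy,

$$
\text{the $r$th smallest age at time $t$ is at least } A_r(t),\qquad 1\le r\le N. \tag{2}
$$

The variable $A_r(t)$ is distributed as $\min(\Gamma_r,t)$, where $\Gamma_r$ is a sum of $r$ independent geometric variables of mean $1/p$. Since $\sum_{t\ge1}(\Gamma_r-t)_+\le\Gamma_r^2/2$ and $\mathbb E\Gamma_r^2\le 2r^2/p^2$, we have

$$
\mathbb E A_r(t)\le \frac rp,\qquad \frac1T\sum_{t=1}^T\mathbb E A_r(t)\ge\frac rp-\frac{r^2}{p^2T}. \tag{3}
$$

## III. Minimizing a Norm of the Ages without Channel Statistics

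We define the Cost-Share policy as follows.

> **CS:** In state $\mathbf h$, take a subgradient $\mathbf y$ of $\Phi$ at $\mathbf h$, and schedule UE $i$ with probability $y_ih_i/\Phi(\mathbf h)$.

By (1), these numbers form a probability distribution. For the maximum norm, **CS** is **MA**. For a group norm, it finds the stalest group and picks a member with probability proportional to its age. We compare its cost with the value of the convex program

$$
U=\min\Big\{\Phi(\mathbf x):\ \mathbf x>\mathbf 0,\ \sum_i\frac1{p_ix_i}\le1\Big\}. \tag{4}
$$

The minimum is attained, because the feasible set is closed and $\Phi$ is a norm.

> **Theorem 1.** For every monotone norm, every $\mathbf p$ and every horizon $T$, we have $J_T(\mathbf{CS})\le U$.

As in [1], we propose a linear cost-to-go function and verify it directly.

*Proof.* Let $\mathbf x$ attain (4), and put

$$
V(\mathbf h)=\sum_i c_ih_i,\qquad c_i=\frac{U}{p_ix_i}.
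$$

Then $\sum_i c_i\le U$. Let $\mathbf h'$ be the state that follows $\mathbf h$. Every age first increases by one, and a delivery to UE $i$ then removes $h_i$. Under **CS**, therefore,

$$
\mathbb E[V(\mathbf h')\mid \mathbf h]-V(\mathbf h)
=\sum_i c_i-\sum_i\frac{y_ih_i}{\Phi(\mathbf h)}\,p_ic_ih_i
\le U-\frac{U}{\Phi(\mathbf h)}\sum_i\frac{y_ih_i^2}{x_i}.
$$

The Cauchy–Schwarz inequality and (1) give

$$
\Phi(\mathbf h)^2=\Big(\sum_i y_ih_i\Big)^2\le\Big(\sum_i y_ix_i\Big)\Big(\sum_i\frac{y_ih_i^2}{x_i}\Big)\le U\sum_i\frac{y_ih_i^2}{x_i}.
$$

Together these yield the Bellman inequality

$$
\Phi(\mathbf h)+\mathbb E[V(\mathbf h')\mid \mathbf h]\le U+V(\mathbf h). \tag{5}
$$

Take expectations, sum over $t\le T$, and use $V(\mathbf h(T+1))\ge V(\mathbf 1)$. ∎

Two features of this proof are worth noting.

- For the maximum norm, $U=S$ and $V(\mathbf h)=\sum_i h_i/p_i$. Inequality (5) is then the Bellman equation of [1].
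- The function $V$ depends on $\mathbf p$, but the policy does not. The bound holds from the first slot, with no learning period.

The next proposition shows that no policy can do much better than $U/2$.

> **Proposition 2.** Every policy $\pi$ satisfies $J_T(\pi)\ge \dfrac{U}{2(1+S/T)}$.

The proof is in Appendix A. Combining the two bounds answers Problem (1).

> **Corollary 3.** For every monotone norm and every $\mathbf p$,
> $$U/2\le\lambda^*\le J(\mathbf{CS})\le U,\qquad J_T(\mathbf{CS})\le 2(1+S/T)\,J_T^*.$$

### A. Exact Optimality Is Special to the Maximum

Call a policy *age-based* if it draws its action from a fixed distribution determined by the current age vector. Call it *universally optimal* if its long-term cost is at most $\lambda^*$ for every $\mathbf p\in(0,1)^N$ and every initial age vector. By [1], **MA** is universally optimal for the maximum. No other permutation-invariant norm has such a policy.

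> **Theorem 4.** Let $\Phi$ be a permutation-invariant monotone norm with $\Phi(1,0,\dots,0)=1$. If some age-based policy is universally optimal for $\Phi$, then $\Phi(\mathbf h)=\max_i h_i$ for all $\mathbf h\ge\mathbf 0$.

The proof is in Appendix B.

## IV. The Factor Two Cannot Be Improved

We now allow the scheduler to know the channels. All instances in this section have $p_i=p$ for every $i$. Here $p\in(0,1]$ is any fixed rational number, and $p=1$ is allowed.

> **Theorem 5 (Computational Lower Bound).** For every $\varepsilon\in(0,1)$ there is a constant $d$ such that the following hold for explicitly listed group norms with groups of size at most $d$.
>
> (a) It is NP-hard to approximate $\lambda^*$ within a factor $2-\varepsilon$.
>
> (b) Fix a polynomial horizon $T=T(N)\ge N^2$. Unless NP $\subseteq$ BPP, no randomized polynomial-time scheduler achieves $J_T\le(2-\varepsilon)J_T^*$ on all such instances.

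The second lower bound needs no complexity assumption. An *oracle* for $\Phi$ answers a query $\mathbf z\ge\mathbf 0$ with the value $\Phi(\mathbf z)$ and some subgradient at $\mathbf z$. The policy **CS** makes one query per slot.

> **Theorem 6 (Query Lower Bound).** For every $\varepsilon\in(0,1)$ there are $\gamma>0$ and arbitrarily large $N$ with the following property. Let $T\ge N^2$, and let $\pi$ be any randomized scheduler that accesses the norm only through at most $e^{\gamma N}$ oracle queries in its first $T$ slots. Then there are a group norm and an oracle for it such that $J_T(\pi)>(2-\varepsilon)J_T^*$.

For these channels and horizons, Corollary 3 gives **CS** the ratio $2+2/(pN)$. Both lower bounds are therefore asymptotically attained.

### A. Two Scheduling Bounds

Both theorems rest on the same gap. If every large set of UEs contains a group, the cost is about $N/p$. If the groups can be spread evenly around a service cycle, the cost is about half as large.

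> **Proposition 7.** Let $\delta\in(0,1)$. If every set of at least $\delta N$ UEs contains a group, then every policy satisfies
> $$J_T(\pi)\ge(1-\delta)\frac Np-\frac{N^2}{p^2T}.$$

*Proof.* Let $m=\lceil\delta N\rceil$. The $m$ oldest UEs contain a group. By (2), each member of that group has age at least $A_{N-m+1}(t)$. Now apply (3), noting that $(1-\delta)N\le N-m+1\le N$. ∎

> **Proposition 8.** Let $B_{j,l}$, for $1\le j\le k$ and $1\le l\le q$, be possibly overlapping sets of at most $n$ UEs. Suppose that for each group $G$ there are an index $l$ and a partition $G=G_1\cup\dots\cup G_k$ with
> $$G_j\subseteq B_{j,l},\qquad |G_j|\le(1+\eta)|G|/k\qquad(1\le j\le k).$$
> Then some policy satisfies, in every slot $t$,
> $$\mathbb E\,\Phi_{\mathcal G}(\mathbf h(t))\le(1+\eta)\,\frac{kqn}{p}\Big(\frac{k+1}{2k}+\frac1{kq}\Big). \tag{6}$$

*Proof.* Pad each set with arbitrary UEs to a block of exactly $n$ entries. Form a cyclic list of length $kqn$ by concatenating the blocks in the order

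$$
B_{1,1},\dots,B_{1,q},\ B_{2,1},\dots,B_{2,q},\ \dots,\ B_{k,1},\dots,B_{k,q}.
$$

The policy serves the current entry until it succeeds, and then advances to the next one.

At time $t$, give rank $r\in\{1,\dots,kqn\}$ to the entry that is $r$ places behind the current entry. The UE in that entry has age at most $A_r(t)$. Indeed, it was updated in the $r$th most recent good slot if that slot exists, and no age exceeds $t$.

Fix $l$. The last entries of $B_{1,l},\dots,B_{k,l}$ are equally spaced around the cycle, $qn$ places apart. So the $j$th smallest of their ranks is at most $jqn$. Every other entry of a block lies fewer than $n$ places behind the last entry of that block. Thus, after reordering these $k$ blocks, every UE in the $j$th block has age at most $A_{jqn+n}(t)$.

This bound does not depend on $l$, so

$$
\Phi_{\mathcal G}(\mathbf h(t))\le\frac{1+\eta}{k}\sum_{j=1}^kA_{jqn+n}(t).
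$$

Taking expectations and using (3) gives (6). ∎

For the rest of this section, fix an integer $k\ge2$ so large that

$$
1-\frac1k>(2-\varepsilon)\,b,\qquad\text{where}\quad b=\Big(1+\frac1k\Big)\Big(\frac12+\frac3{2k}\Big). \tag{7}
$$

This is possible because $b\to1/2$ as $k\to\infty$. When $q=1$, $\eta=1/k$ and $n=N/k$, the right side of (6) equals $bN/p$.

### B. Proof of Theorem 5

We use the following theorem of Guruswami and Lee [12]. For all fixed $Q,k\ge2$ and $\delta>0$, it is NP-hard to distinguish between two cases for a $Qk$-uniform hypergraph.

- **Yes:** the vertices have a $k$-coloring in which each color appears at least $Q-1$ times in every hyperedge.
- **No:** every set containing at least a fraction $\delta$ of the vertices contains a hyperedge.

*Construction.* Given a hypergraph with vertex set $W$ and an integer $q\ge1$, take the UEs to be $W\times\mathbb Z_k\times\{1,\dots,q\}$. Thus $N=kq|W|$. The groups are of two kinds:

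$$
e\times\{a\}\times\{l\}\ \text{ for each hyperedge }e,\qquad\text{and}\qquad \{u\}\times\mathbb Z_k\times\{l\}\ \text{ for each }u\in W, \tag{8}
$$

where $a$ and $l$ take all their values. For this theorem we choose $q=1$, $Q=k^2$ and $\delta=1/k$. Every group then has size at most $d=k^3$.

*The No case.* A set of at least $\delta N$ UEs contains at least a fraction $\delta$ of some copy $W\times\{a\}\times\{l\}$. Hence it contains a group. By Proposition 7,

$$
\lambda^*\ge\Big(1-\frac1k\Big)\frac Np,\qquad J_T^*\ge\Big(1-\frac1k\Big)\frac Np-\frac1{p^2}\quad\text{for }T\ge N^2. \tag{9}
$$

*The Yes case.* Let $\chi:W\to\mathbb Z_k$ be the coloring, and put

$$
B_{j,1}=\{(u,a,1):\chi(u)+a=j\},\qquad j\in\mathbb Z_k .
$$

Each block has exactly $|W|=N/k$ members. A group of the second kind has one member in each block. A group of the first kind has $Qk$ members, and the number in any one block is at most

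$$
Qk-(k-1)(Q-1)=Q+k-1\le(1+1/k)Q .
$$

Proposition 8 applies with $\eta=1/k$. It gives $\lambda^*\le bN/p$, and $J_T^*\le bN/p$ for every $T$.

By (7), the values of $\lambda^*$ in the two cases differ by a factor greater than $2-\varepsilon$. This proves (a).

For (b), suppose that such a scheduler exists. Its cost is at most $(2-\varepsilon)bN/p$ in the Yes case, and at least the bound (9) in the No case. By (7), these two values differ by $\Omega(N)$ for large $N$. The cost of any run lies in $[1,T]$. Polynomially many simulated runs therefore distinguish the two cases with high probability, which gives NP $\subseteq$ BPP. ∎

### C. Proof of Theorem 6

Let $N$ be a large multiple of $k^2$, and put $m=N/k$ and $\gamma=k^{-5}$.

*A hidden coloring.* Choose a uniformly random partition $\chi$ of the UEs into $k$ classes of size $N/k$. The groups are the $m$-element sets that have at most $(1+1/k)m/k$ members in each class. These groups cover the UEs. Let $\Phi_\chi$ be their group norm. Proposition 8, with the classes as blocks, gives

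$$
J_T^*\le bN/p\qquad\text{for every }\chi. \tag{10}
$$

*A reference oracle.* Let $\Phi_0(\mathbf z)$ be the average of the $m$ largest entries of $\mathbf z\ge\mathbf 0$. Let $G(\mathbf z)$ be the set of their indices, with ties broken by index. The reference oracle returns $\Phi_0(\mathbf z)$ and the subgradient $\mathbf 1_{G(\mathbf z)}/m$.

Call $\mathbf z$ *typical* if $G(\mathbf z)$ is a group of $\chi$. For a typical $\mathbf z$, we have $\Phi_\chi(\mathbf z)=\Phi_0(\mathbf z)$, and the reference answer is also a valid answer for $\Phi_\chi$. We let the oracle for $\Phi_\chi$ return this answer at typical queries, and any valid answer elsewhere.

For a fixed $\mathbf z$, the number of members of $G(\mathbf z)$ in a given class is hypergeometric with mean $m/k$. By Hoeffding's inequality for sampling without replacement [14], it exceeds its mean by more than $m/k^2$ with probability at most $e^{-2m/k^4}$. Hence

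$$
\mathbb P(\mathbf z\text{ is not typical})\le k\,e^{-2\gamma N}.
$$

*Comparison of the two runs.* Run $\pi$ against the reference oracle, with its coins and the channel outcomes independent of $\chi$. Condition on this entire run, and fix $t\le T$. By the union bound, all queries and the state $\mathbf h(t)$ are typical, except with probability at most

$$
\beta=(e^{\gamma N}+1)\,k\,e^{-2\gamma N}.
$$

When they are all typical, the run against $\Phi_\chi$ with the same coins and channel outcomes is identical to the reference run. By (2), its cost in slot $t$ is then $\Phi_0(\mathbf h(t))\ge A_{N-m+1}(t)$.

Averaging over the run and over $t$, and using (3) with $T\ge N^2$, we obtain

$$
\mathbb E_\chi J_T(\pi)\ge(1-\beta)\Big[\Big(1-\frac1k\Big)\frac Np-\frac1{p^2}\Big].
$$

Some $\chi$ attains at least this average. Since $\beta\to0$ as $N\to\infty$, the theorem follows from (7) and (10). ∎

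*Discussion.* The restrictions on the horizon in Theorem 5(b) and on the number of queries in Theorem 6 are needed for these arguments. A scheduler with exponentially many slots could find the coloring by exhaustive search, and the cost of searching would vanish in the long-term average.

## V. Groups of a Fixed Size

Singleton groups are solved exactly in [1], while large groups have the threshold 2. We now interpolate between these cases. Suppose that every group has exactly $k$ members, and allow unequal channels again. Call the instance *balanced* if there are weights $\nu_G\ge0$ with

$$
\sum_{G\ni i}\nu_G=\frac1{p_i}\qquad\text{for every }i. \tag{11}
$$

Every instance with $k=1$ is balanced. An instance with identical channels is balanced if all UEs belong to the same number of groups, or if some of the groups partition the UEs.

> **Theorem 9.** (a) On every balanced instance with groups of size $k$,
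> $$\frac{k+1}{2k}\,S\le\lambda^*\le J(\mathbf{MA})\le S .$$
> In particular, **MA** is within a factor $2k/(k+1)$ of the optimum.
>
> (b) Assume the Unique Games Conjecture. For every $k\ge2$ and $\varepsilon>0$, it is NP-hard to approximate $\lambda^*$ within $2k/(k+1)-\varepsilon$ on such instances, even when all UEs have the same fixed success probability $p$.

For $k=1$, part (a) is the optimality theorem of [1].

*Proof of (a).* We have $\Phi_{\mathcal G}(\mathbf h)\le\max_i h_i$. Theorem 1 for the maximum norm therefore gives $J(\mathbf{MA})\le S$.

For the lower bound, use the function

$$
V(\mathbf h)=\frac1k\sum_{G}\nu_G\sum_{\substack{i,j\in G\\ i\le j}}\min(h_i,h_j).
$$

Each group contributes $k(k+1)/2$ terms, and (11) gives $\sum_G\nu_G=S/k$. Increasing every age by one thus increases $V$ by $(k+1)S/(2k)$. If UE $a$ is scheduled, the expected decrease caused by a delivery is

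$$
\frac{p_a}{k}\sum_{G\ni a}\nu_G\sum_{j\in G}\min(h_a,h_j)\le p_a\sum_{G\ni a}\nu_G\,\Phi_{\mathcal G}(\mathbf h)=\Phi_{\mathcal G}(\mathbf h).
$$

If the BS idles, there is no decrease. Summing over the slots, we find that every policy satisfies

$$
J_T(\pi)\ge\frac{k+1}{2k}\,S-\frac{\mathbb EV(\mathbf h(T+1))}{T}.
$$

We may assume that $J(\pi)<\infty$. Then $\mathbb E\Phi_{\mathcal G}(\mathbf h(T+1))$ is bounded along a subsequence. Since $V$ is at most a constant multiple of $\Phi_{\mathcal G}$, the last term tends to zero along that subsequence. ∎

*Proof of (b).* Bansal and Khot [11] proved the following under the Unique Games Conjecture. For all fixed $k\ge2$ and $\delta>0$, it is NP-hard to distinguish between two cases for a $k$-uniform hypergraph on $W$.

- **Yes:** there are a set $X$ with $|X|\le\delta|W|$ and a coloring $\chi:W\setminus X\to\mathbb Z_k$ such that no hyperedge contains two vertices of the same color.
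- **No:** every set of at least $\delta|W|$ vertices contains a hyperedge.

Apply the construction (8) with a large constant $q$. All groups have size $k$. The groups of the second kind partition the UEs, so the instance is balanced. In the No case, Proposition 7 gives $\lambda^*\ge(1-\delta)N/p$ as before.

In the Yes case, put

$$
B_{j,l}=\{(u,a,l):\ u\in X,\ \text{ or }u\notin X\text{ and }\chi(u)+a=j\}.
$$

Each block has size $n=|W|+(k-1)|X|\le(1+k\delta)|W|$. The colored members of a group lie in distinct blocks with the same index $l$. Its uncolored members belong to all $k$ blocks with that index, so they can be assigned one each to the unused blocks. Proposition 8 with $\eta=0$ gives

$$
\lambda^*\le(1+k\delta)\,\frac Np\Big(\frac{k+1}{2k}+\frac1{kq}\Big).
$$

As $\delta\to0$ and $q\to\infty$, the ratio between the two bounds tends to $2k/(k+1)$. ∎

## VI. Conclusion

The channel-agnostic guarantee of Max-Age extends to every monotone norm of the ages at the price of a factor 2. No smaller constant can be guaranteed in polynomial time, under standard complexity assumptions, or with subexponentially many oracle queries, even when the channels are known. For balanced groups of size $k$, the threshold is $2k/(k+1)$ under the Unique Games Conjecture. We have not determined the threshold for groups of a fixed size without the balance condition, or for symmetric norms.

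## References

[1] A. Srivastava, A. Sinha, and K. Jagannathan, "On minimizing the maximum age-of-information for wireless erasure channels," arXiv:1904.00647, 2019.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, 2018.

[4] R. Talak, S. Karaman, and E. Modiano, "Scheduling policies for age minimization in wireless networks with unknown channel state," arXiv:1805.06752, 2018.

[5] V. Tripathi and E. Modiano, "A Whittle index approach to minimizing functions of age of information," in *Proc. Allerton*, 2019.

[6] Y. Sun and S. Kompella, "Age-optimal multi-flow status updating with errors: A sample-path approach," arXiv:2310.00243, 2023.

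[7] R. Bhattacharjee and A. Sinha, "Competitive algorithms for minimizing the maximum age-of-information," arXiv:2005.05873, 2020.

[8] Q. He, D. Yuan, and A. Ephremides, "Optimal link scheduling for age minimization in wireless systems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[9] R. J. Aumann and L. S. Shapley, *Values of Non-Atomic Games*. Princeton University Press, 1974.

[10] D. Chakrabarty and C. Swamy, "Approximation algorithms for minimum norm and ordered optimization problems," in *Proc. ACM STOC*, 2019.

[11] N. Bansal and S. Khot, "Inapproximability of hypergraph vertex cover and applications to scheduling problems," in *Proc. ICALP*, 2010.

[12] V. Guruswami and E. Lee, "Strong inapproximability results on balanced rainbow-colorable hypergraphs," *Combinatorica*, vol. 38, 2018. Also ECCC TR14-043.

[13] Z. Svitkina and L. Fleischer, "Submodular approximation: Sampling-based algorithms and lower bounds," *SIAM J. Comput.*, vol. 40, 2011.

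[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

## Appendix

### A. Proof of Proposition 2

Let $f_i$ be the expected fraction of the first $T$ slots given to UE $i$, and let $n_i$ be its number of deliveries in those slots. Then $\sum_i f_i\le1$ and $\mathbb En_i=Tp_if_i$.

The sequence $h_i(1),\dots,h_i(T)$ consists of at most $n_i+1$ runs of the form $1,2,\dots,\ell$. By Cauchy–Schwarz, its sum is at least $T^2/(2(n_i+1))$. Jensen's inequality then gives

$$
\bar h_i:=\frac1T\sum_{t=1}^T\mathbb Eh_i(t)\ge\frac{x_i}2,\qquad\text{where}\quad x_i=\frac1{p_if_i+1/T}.
$$

Since $\sum_i1/(p_ix_i)\le1+S/T$, the vector $(1+S/T)\mathbf x$ is feasible in (4). By convexity and monotonicity,

$$
J_T(\pi)\ge\Phi(\bar{\mathbf h})\ge\frac{\Phi(\mathbf x)}2\ge\frac{U}{2(1+S/T)}. \qquad ∎
$$

### B. Proof of Theorem 4

Let $\pi$ be age-based and universally optimal. We first show that $\pi$ acts as **MA** on a closed set of states. We then show that **MA** cannot be optimal for all channels unless $\Phi$ is the maximum.

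*Step 1: Identical channels.* Take $p_i=1/2$ for all $i$, so that $S=2N$. The policy $\pi$ has finite cost, and $\Phi$ has finite sublevel sets on the state space. The time-averaged laws of $\mathbf h(t)$ are therefore tight. Any limit point $\mu$ is an invariant distribution, and Fatou's lemma gives $\mathbb E_\mu\Phi\le\lambda^*$.

Write $\mathbf A=(A_1(t),\dots,A_N(t))$. Under **MA** started from $\mathbf 1$, the sorted age vector equals $\mathbf A$. Hence $\lambda^*\le\lim_{t\to\infty}\mathbb E\Phi(\mathbf A)$.

By symmetry and the rearrangement inequality, $\Phi$ has a subgradient $\mathbf y$ at $\mathbf A$ with nondecreasing entries. Moreover,

$$
Ny_NA_N(t)\ge\langle \mathbf y,\mathbf A\rangle=\Phi(\mathbf A)\ge A_N(t),
$$

so $y_N\ge1/N$.

Now run $\pi$ from the initial distribution $\mu$. Inequality (2) remains valid, because all initial ages are at least $1$. Applying (1) to the sorted age vector gives

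$$
\Phi(\mathbf h(t))\ge\Phi(\mathbf A)+\frac1N\Big(\max_ih_i(t)-A_N(t)\Big).
$$

Take expectations and let $t\to\infty$. Since $\mathbb EA_N(t)\to2N=S$, we obtain $\mathbb E_\mu\max_ih_i\le S$.

On the other hand, the one-slot drift of $\sum_ih_i/p_i$ is $S-h_a$, where $a$ is the scheduled UE and $h_a=0$ if the BS idles. Invariance of $\mu$ gives $\mathbb E_\mu h_a=S$. Thus $h_a=\max_ih_i$ almost surely, and $\pi$ acts as **MA** on the support of $\mu$.

*Step 2: One weak channel.* The transitions that have positive probability are the same for all $\mathbf p\in(0,1)^N$. So the support of $\mu$ is closed under $\pi$ for every such $\mathbf p$. Start in this support, with $p_1=\theta$ and $p_i=1/2$ for $i\ne1$.

After its first $N$ deliveries, **MA** serves the UEs in a fixed cyclic order. A cycle has mean length $S=1/\theta+2(N-1)$. It contains a stretch of $\Gamma$ consecutive slots devoted to UE 1, where $\Gamma$ is geometric with mean $1/\theta$. In the $u$th slot of this stretch, every age is at least $u$. The renewal-reward theorem gives

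$$
J(\pi)\ge\Phi(\mathbf 1)\,\frac{\mathbb E[\Gamma(\Gamma+1)/2]}{S}=\frac{\Phi(\mathbf 1)}{\theta^2S}.
$$

By the triangle inequality, $\Phi$ is at most the $\ell_1$ norm. The vector with entries $x_i=p_i^{-1/2}\sum_jp_j^{-1/2}$ is feasible in (4). Theorem 1 therefore gives

$$
\lambda^*\le U\le\big(\theta^{-1/2}+(N-1)\sqrt2\big)^2 .
$$

Universal optimality requires $J(\pi)\le\lambda^*$. Multiplying by $\theta$ and letting $\theta\to0$, we get $\Phi(\mathbf 1)\le1$. By monotonicity, every $\mathbf h\ge\mathbf 0$ then satisfies

$$
\max_ih_i\le\Phi(\mathbf h)\le\Phi(\mathbf 1)\max_ih_i\le\max_ih_i. \qquad ∎
$$
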